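# Imputing Once for Every Target: Root-n Double Robustness and Kolmogorov Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one set of pseudo-outcomes, built before the target is chosen, can replace outcomes that are missing at random. The outcome is bounded, the propensity score is bounded away from zero, and the covariate density is unknown but bounded above and below. The targets are the moments $E\{h(X)Y\}$ with $h$ bounded. Either the outcome regression or the inverse propensity score lies in a given class. We are not told which, and the other function is arbitrary.

For classes that are solid in a bounded orthonormal basis, pseudo-outcomes with mean squared error uniformly $O(1/n)$ exist if and only if both classes have Kolmogorov widths $O(K^{-1/2})$. Necessity holds for every estimator that is linear in the target, and for closed convex classes it holds even under pointwise asymptotics. The bias can also be made uniformly negligible if and only if the widths are $o(K^{-1/2})$. For sparse truncated logistic models with sufficiently many covariates, the classical product of nuisance rates is the exact minimax rate among these estimators. Finally, no data set with nonnegative weights and in-range imputations is doubly robust uniformly over targets.

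## 1. Introduction

An incomplete data set is often completed once and then analysed many times, by users who choose their questions later (Rubin, 1987; Meng, 1994). Chakrabortty, Lu, Cai and Li (2019), henceforth CLCL, brought this practice to high dimensional $M$-estimation. They replace each response by a doubly robust (DR) pseudo-outcome and then run an ordinary Lasso. The pseudo-outcomes depend on neither the loss nor the basis functions.

This works when the two nuisance errors have a small product. If one nuisance model is wrong, the error of the other enters at first order, and CLCL leave sharp rates and inference in that case open. Known remedies adjust the nuisance fits to a target specified in advance, so they give up the single completed data set. We determine when such adjustment can be avoided.

### 1.1 Problem Setup and Basic Assumptions

We observe $n$ independent copies of $(X,T,TY)$, where $T\in\{0,1\}$ indicates that $Y$ is recorded. The propensity score (PS) is $\pi(x)=P(T=1\mid X=x)$, and the outcome regression (OR) is $m(x)=E(Y\mid X=x)$. Fix a known nonatomic probability measure $\mu$ on a standard Borel space $\mathcal X$, and a known $\delta\in(0,1/4]$.

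**Assumption 1.1.** The following hold throughout.

- (a) $T$ and $Y$ are independent given $X$, and $|Y|\le1$.
- (b) $\pi\ge\delta$.
- (c) $X$ has an unknown density $q$ with respect to $\mu$, and $\delta\le q\le1/\delta$.

Given function classes $\mathcal M$ and $\mathcal A$, define the models
$$
\mathcal P_{\rm OR}=\{P:m\in\mathcal M\},\qquad \mathcal P_{\rm PS}=\{P:1/\pi-2\in\mathcal A\},\qquad \mathcal P_{\rm DR}=\mathcal P_{\rm OR}\cup\mathcal P_{\rm PS}.
$$
The constant 2 only centres $\mathcal A$. Each model leaves one nuisance function unrestricted.

### 1.2 Estimation Before the Target Is Known

CLCL study losses of the form $G(x,\theta)-y\Psi(x)^\top\theta$, up to terms free of $\theta$. The response enters the risk only through the moments
$$
\nu_P(h)=E\{h(X)Y\},\qquad h=\Psi_1,\dots,\Psi_d .
$$
An analyst who treats pseudo-outcomes $\tilde Y_i$ as data estimates these by $n^{-1}\sum_ih(X_i)\tilde Y_i$. Our lower bounds cover a much larger family.

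**Definition 1.1.** A *plug-in rule* is a finite signed measure $\hat\nu$ on $\mathcal X$, computed from the data and possibly from independent randomness. It estimates $\nu_P(h)$ by $\hat\nu(h)=\int h\,d\hat\nu$. Its risk and bias are
$$
R(\hat\nu,P)=\sup_{|h|\le1}\big[E\{\hat\nu(h)-\nu_P(h)\}^2\big]^{1/2},\qquad B(\hat\nu,P)=\sup_{|h|\le1}|E\hat\nu(h)-\nu_P(h)|.
$$

The supremum is outside the expectation, so there is no multiplicity penalty. With complete data, $R\le n^{-1/2}$.

By convexity, the supremum may be restricted to $h$ with values $\pm1$. For such $h$, $\nu_P(h)$ is the least squares coefficient of $Y$ on $h(X)$. Our lower bounds therefore apply to the simplest $M$-estimation problems.

### 1.3 Some Examples

Plug-in rules include pseudo-outcomes, survey weights, matching and the point estimates from multiple imputation. They also include synthetic data sets of any size, the posterior mean of $\nu_P$ under any prior, and $\int h\hat m\,d\hat P_X$ for any fitted $\hat m$, however undersmoothed. Estimators whose weights depend nonlinearly on $h$ are excluded.

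### 1.4 Related Literature and Contributions

For a prespecified target, calibration and balancing improve on the product rate (Athey, Imbens and Wager, 2018; Kallus, 2020; Tan, 2020; Hirshberg and Wager, 2021). Liu, Wang and Wang (2023) estimate a mean at the root-$n$ rate when either nuisance function is sufficiently sparse and the other is arbitrary. Gu et al. (2026) treat general learners in the partially linear model.

The search for one fit that serves many functionals goes back at least to the plug-in property of Bickel and Ritov (2003). The closest positive results are those of Newey and Robins (2018), whose undersmoothed splines are efficient for Hölder smoothness above half the dimension. Qiu, Luedtke and Carone (2021), Kim et al. (2022) and Cho et al. (2024) use machine learning fits, with conditions on the family of targets. Han and Ding (2026) study double robustness of imputation for the average treatment effect.

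Existing negative results concern a single target (Robins and Ritov, 1997; Robins et al., 2009), structure-agnostic estimators (Balakrishnan, Kennedy and Wasserman, 2023), or particular procedures (Ritov et al., 2014; McGrath and Mukherjee, 2022). We know of no earlier characterization, over all plug-in rules, of the nuisance classes that permit root-$n$ estimation.

**Main contributions.** The deciding quantity is the Kolmogorov width
$$
d_K(\mathcal F)=\inf_{\dim V\le K}\ \sup_{f\in\mathcal F}\ \inf_{v\in V}\|f-v\|_{L_2(\mu)} .
$$

1. For solid classes (Definition 3.1), uniformly root-$n$ DR plug-in rules exist exactly when the widths are $O(K^{-1/2})$. Explicit pseudo-outcomes then attain that rate. Thus a learner succeeds at this task only when a linear series also does.
2. For the same classes, the bias can also be made negligible exactly when the widths are $o(K^{-1/2})$. Complete-data standard errors are then valid at each fixed law.
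3. In sparse truncated logistic models with enough covariates, no plug-in rule improves on the product rate. The loss that CLCL encounter under misspecification is then unavoidable for target-free pseudo-outcomes.
4. Uniform double robustness requires negative weights or out-of-range imputations, even when each working model is a single function.

**Organization.** Section 2 constructs the pseudo-outcomes. Section 3 gives the characterization and Section 4 treats inference. Section 5 works out several nuisance models, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Estimation Strategy: Pseudo-Outcomes from Undersmoothed Recursions

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, $\|\cdot\|_r$ for the $L_r(\mu)$ norm, and $\mathbb P_n$ for the sample average. Constants $c,C>0$ may change from line to line.

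### 2.1 Estimation of the Nuisance Functions

A *sieve* is a sequence of finite dimensional function spaces $\{0\}=V_0\subset V_1\subset\cdots$ such that $\sup_xv(x)^2\le j\|v\|^2$ for $v\in V_j$. The kernel $k_j$ of the orthogonal projection onto $V_j$ then satisfies $k_j(x,x)\le j$.

Both nuisance functions solve an equation $E\{W-Tf(X)\mid X\}=0$ with $|W|\le1$. For $f=m$ take $W=TY$, and for $f=1/\pi-2$ take $W=1-2T$. Fix $0<\omega\le\delta^5/12$. Starting from $\hat f_0=0$, pass once through the data with
$$
\hat f_t=\hat f_{t-1}+\frac{2}{\delta^2t}\{W_t-T_t\hat f_{t-1}(X_t)\}\,k_{\lfloor\omega t\rfloor}(X_t,\cdot).\tag{2.1}
$$
This is a variant of the sieve stochastic gradient method of Zhang and Simon (2022), with a sieve that grows in proportion to the sample size.

### 2.2 The Pseudo-Outcomes

Let $n\ge6$, and divide the sample into three folds of nearly equal size. For each fold, compute $\hat m$ on one of the other folds and $\hat a=2+\hat f$, the estimate of $1/\pi$, on the remaining fold. Use sieves $(V_j^m)$ and $(V_j^\pi)$, respectively. Set
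$$
\tilde Y_i=\hat m(X_i)+T_i\hat a(X_i)\{Y_i-\hat m(X_i)\},\qquad \hat\nu(h)=\mathbb P_n\{h(X)\tilde Y\}.\tag{2.2}
$$
The formula is that of Robins, Rotnitzky and Zhao (1994), and the three-way split is due to Newey and Robins (2018).

### 2.3 Performance Guarantee

**Theorem 2.1.** *Take $\omega=\delta^5/12$. Suppose that either $\operatorname{dist}(m,V^m_j)^2\le L/j$ for all $j\ge1$, or $\operatorname{dist}(1/\pi-2,V^\pi_j)^2\le L/j$ for all $j\ge1$. Then (2.2) satisfies $R(\hat\nu,P)\le Cn^{-1/2}$, where $C$ depends only on $(\delta,L)$.*

The construction uses neither $L$ nor knowledge of which condition holds.

**Remark 2.1 (Sparse targets).** Let $|\Psi_j|\le1$ for $j\le d$, with $d\ge2$ and $n\ge C\log d$. Build (2.2) separately on $\lceil16\log d\rceil$ blocks, and take coordinatewise medians of the block averages of $\Psi\tilde Y$. By the Chebyshev and Hoeffding inequalities, the medians estimate $E(\Psi Y)$ with maximum error $C\sqrt{(\log d)/n}$, with probability at least $1-1/d$. This is the bound on the outcome-dependent part of the gradient that CLCL's Lemma 2.1 needs to give the rate $\sqrt{s(\log d)/n}$ for an $s$-sparse target.

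## 3. The Main Results: When Root-n Pseudo-Outcomes Exist

### 3.1 The Characterization

Let $(\phi_j)$ be an orthonormal basis of $L_2(\mu)$ with $|\phi_j|\le B_0$, such as the trigonometric or Walsh basis.

**Definition 3.1.** A nonempty class $\mathcal F$ of functions bounded by $1/2$ is *solid* if $f\in\mathcal F$ and $|\langle g,\phi_j\rangle|\le|\langle f,\phi_j\rangle|$ for all $j$ together imply $g\in\mathcal F$.

These are bounded versions of the solid orthosymmetric sets of Donoho, Liu and MacGibbon (1990). They include weighted $\ell_r$ balls, with or without sparsity constraints, whenever the resulting functions obey the bound.

**Theorem 3.1.** *Let $\mathcal M$ and $\mathcal A$ be solid. The following are equivalent.*

- *(i) $d_K(\mathcal M)+d_K(\mathcal A)=O(K^{-1/2})$.*
- *(ii) For suitable sieves, the pseudo-outcomes (2.2) satisfy $\sup_{P\in\mathcal P_{\rm DR}}R(\hat\nu_n,P)=O(n^{-1/2})$.*
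- *(iii) Some sequence of plug-in rules satisfies this bound.*

*If both classes are also convex and closed in $L_2(\mu)$, these are equivalent to:*

- *(iv) Some sequence of plug-in rules has $E\{\hat\nu_n(h)-\nu_P(h)\}^2=O(1/n)$ for each fixed $P\in\mathcal P_{\rm DR}$ and each fixed bounded $h$.*

*The same holds for $\mathcal P_{\rm OR}$ or $\mathcal P_{\rm PS}$ alone, with only the corresponding width in (i).*

**Remark 3.1.** The idea behind necessity is as follows. When $\pi$ is arbitrary, the rule needs an almost unbiased prediction of $m$ at each sample point. Targets made of random signs force this prediction to have bounded variance. Both requirements can be met in only $O(n)$ directions of the function space.

### 3.2 A Lower Bound for General Classes and Links

**Definition 3.2.** A class $\mathcal F$ *spreads in $K$ directions at radius $\rho$*, with constant $B_1$, if there is a random function $U$ with finitely many values such that $U$ and $-U$ have the same law and
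$$
\rho U\in\mathcal F,\qquad\|U\|=1,\qquad\|U\|_6\le B_1,\qquad E\langle U,g\rangle^2\le4\|g\|^2/K\quad\text{for all }g\in L_2(\mu).
$$

**Theorem 3.2.** *Let $\mathcal F$ consist of functions bounded by $1/2$, with $t\mathcal F\subset\mathcal F$ for $0\le t\le1$. Suppose that, for infinitely many $K$, it spreads in $K$ directions at radius $\rho_K$ with a fixed constant.*

*Let $\sigma$ be a $C^3$ function on $[-1/2,1/2]$ whose derivative does not vanish. Let $\mathcal P$ be either $\{P:m\in\sigma(\mathcal F)\}$, with $|\sigma|\le1/2$, or $\{P:\pi\in\sigma(\mathcal F)\}$, with $1/4\le\sigma\le3/4$.*

- *(a) If $\sqrt K\rho_K\to\infty$, no sequence of plug-in rules has $\sup_{\mathcal P}R=O(n^{-1/2})$. If $\mathcal F$ is also convex and closed in $L_2(\mu)$, then for every such sequence there are $P\in\mathcal P$ and a bounded $h$ with $\limsup_n nE\{\hat\nu_n(h)-\nu_P(h)\}^2=\infty$.*
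- *(b) If $\inf_K\sqrt K\rho_K>0$, no sequence has both $\sup_{\mathcal P}R=O(n^{-1/2})$ and $\sup_{\mathcal P}B=o(n^{-1/2})$.*

### 3.3 The Necessity of Leaving the Range

Pseudo-outcomes can fall outside $[-1,1]$. A conventional completed data set, possibly weighted, is instead a nonnegative measure on $\mathcal X\times[-1,1]$.

**Theorem 3.3.** *Let $\hat P$ be any finite nonnegative measure on $\mathcal X\times[-1,1]$ computed from the data. For every $n$,*
$$
\sup_{P}\ \sup_{|h|\le1}\ \Big|E\!\int h(x)\frac{1+y}2\,d\hat P-E\Big\{h(X)\frac{1+Y}2\Big\}\Big|\ \ge\ \frac1{14},
$$
*where $P$ ranges over the laws with $q\equiv1$ and either $\pi\equiv1/2$ or $m\equiv0$.*

## 4. Inference: Negligible Bias and Asymptotic Linear Expansion

Put $Y^*=m(X)+T\{Y-m(X)\}/\pi(X)$. Then $h(X)Y^*-\nu_P(h)$ is the efficient influence function in the nonparametric model.

**Theorem 4.1.** *Let $\mathcal M$ and $\mathcal A$ be solid. Plug-in rules with $\sup_{\mathcal P_{\rm DR}}R=O(n^{-1/2})$ and $\sup_{\mathcal P_{\rm DR}}B=o(n^{-1/2})$ exist if and only if*
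$$d_K(\mathcal M)+d_K(\mathcal A)=o(K^{-1/2}).$$
*In that case (2.2) is such a rule, for suitable sieves and some $\omega_n\to0$. Moreover, for each fixed $P\in\mathcal P_{\rm DR}$ and each bounded $h$,*
$$
\hat\nu(h)=\mathbb P_n\{h(X)Y^*\}+o_P(n^{-1/2}),\qquad\mathbb P_n(\tilde Y-Y^*)^2=o_P(1).
$$

Consequently, the usual Wald interval computed from $h(X_i)\tilde Y_i$ is asymptotically valid whenever $\operatorname{Var}\{h(X)Y^*\}>0$. The second nuisance function needs no smoothness or rate condition.

## 5. Choices of the Nuisance Models

### 5.1 Sparse Parametric Families

Let $\mu$ be uniform on $[-1,1]^p$, and let $\sigma(t)$ be $\tanh(t/2)$ truncated to $[-1/2,1/2]$. Define
$$
\mathcal S(k)=\{x\mapsto\sigma(\gamma^\top x):\|\gamma\|_0\le k,\ \|\gamma\|_\infty\le1\},
$$
and let $\mathcal S(\infty)$ contain all functions bounded by $1/2$. The model $\mathcal P(k_\pi,k_m)$ requires $2\pi-1\in\mathcal S(k_\pi)$ and $m\in\mathcal S(k_m)$. For finite $k_\pi$, this is a logistic PS model truncated to $[1/4,3/4]$. Put $r(k)=\sqrt{k(\log p)/n}$ and $r(\infty)=1$.

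**Theorem 5.1.** *Fix $\vartheta>0$. Suppose at least one of $k_\pi,k_m$ is finite, and that each finite one satisfies $k\ge1$, $k\log p\le n$ and $p\ge(nk^2)^{1+\vartheta}$. Then, with the infimum over all plug-in rules,*
$$
\inf_{\hat\nu}\ \sup_{P\in\mathcal P(k_\pi,k_m)}R(\hat\nu,P)\ \asymp\ n^{-1/2}+r(k_\pi)\,r(k_m).
$$
*The constants depend only on $(\delta,\vartheta)$, and pseudo-outcomes of the form (2.2) attain the rate.*

With $\pi$ arbitrary, the best rate is $\sqrt{k_m(\log p)/n}$, which plain regression imputation already achieves. By contrast, a prespecified mean is root-$n$ estimable when $k_m\ll\sqrt n/\log p$, under the regularity conditions of Liu, Wang and Wang (2023).

### 5.2 Barron Classes

Let $\mu$ be uniform on $[0,1]^D$, and order the trigonometric basis by frequency. For $\alpha>0$, set
$$
\mathcal B_\alpha=\Big\{\sum_jf_j\phi_j:\sum_jj^{\alpha/D}|f_j|\le\tfrac13\Big\}.
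$$
This is a periodic spectral Barron ball, a standard model for two-layer neural networks. Such classes have small entropy but large widths (see Siegel and Xu, 2024).

**Theorem 5.2.** *Take $\mathcal M=\mathcal A=\mathcal B_\alpha$.*

- *(a) Statements (i)–(iv) of Theorem 3.1 hold if and only if $\alpha\ge D/2$.*
- *(b) If $\alpha<D/2$, every plug-in rule has $\sup_{\mathcal P_{\rm OR}}R\ge c\,n^{-(D+6\alpha)/(4D+8\alpha)}$ for large $n$.*
- *(c) For every $\alpha>0$ and every $|h|\le1$, an estimator tailored to $h$ has root mean squared error at most $Cn^{-1/2}$ on $\mathcal P_{\rm OR}$, with $C$ free of $h$.*

Part (c) is the known minimax balancing argument (Kallus, 2020; Hirshberg and Wager, 2021), included for comparison. Not knowing the target thus changes the smoothness requirement from $\alpha>0$ to $\alpha\ge D/2$.

### 5.3 Hölder and Single Index Models

Theorems 2.1 and 3.2 also apply to classes that are not solid. Consider a Hölder ball of order $\alpha$ on $[0,1]^D$, bounded by $1/2$. Dyadic piecewise polynomials form a sieve with error $O(j^{-\alpha/D})$. Random signs on $K$ disjoint smooth bumps give a spread at radius $cK^{-\alpha/D}$. The threshold is again $\alpha\ge D/2$.

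Single index models are among CLCL's proposed working models. Suppose the index is an unknown unit vector and the link ranges over such a Hölder ball on $\mathbb R$. The class then contains $K$ orthogonal plane waves of amplitude $cK^{-\alpha/D}$. With $\pi$ unrestricted, Theorem 3.2 excludes uniformly root-$n$ plug-in rules for $\alpha<D/2$, despite the one-dimensional link.

## 6. Discussion

For solid classes, whether one completed data set can serve every target is a question of linear approximation. Sparsity and low entropy can make each target easy while leaving no single answer that serves them all. In that case, the weights or imputations must be recomputed once the targets are known.

Several limits should be noted. Our risk lower bounds concern mean squared error, and they use the fact that the covariate density is unknown. They do not apply to a restricted family of targets announced in advance. Sufficiency is proved for models of $m$ and $1/\pi$, whereas necessity allows general links. The exponent in Theorem 5.2(b) is not claimed to be sharp.

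## Appendix A. Technical Tools

### A.1 Properties of the Recursion

**Lemma A.1.** *Run (2.1) for $N\ge2$ steps, where $|f|\le1/\delta$. Put $b=E\hat f_N-f$, $z=\hat f_N-E\hat f_N$ and $e_j=\operatorname{dist}(f,V_j)$. With constants free of $\omega$:*

- *(i) $\|b\|^2\le CN^{-2}\sum_{t\le N}t\,e_{\lfloor\omega t\rfloor}^2$, $\ E\|z\|^2\le C\omega$, and $E\|\hat f_N-f\|_\infty^2\le CN$.*
- *(ii) If $e_j^2\le L/j$ for all $j\ge1$, then $\|b\|^2\le C/(\omega N)$, $\ E\langle g,z\rangle^2\le C\|g\|^2/N$ for all $g$, and $\sup_xEz(x)^2\le C\omega$.*

*Proof.* We repeatedly use a telescoping bound. If $x_t\le(1-2/t)x_{t-1}+y_t$ for $2\le t\le N$, then
$$
N(N-1)x_N\le\sum_{t=2}^Nt(t-1)y_t.\tag{A.1}
$$
Let $b_t,z_t$ be the quantities at step $t$, and let $\Pi_t$ project onto $V_{\lfloor\omega t\rfloor}$. Put $\gamma_t=2/(\delta^2t)$ and $w=q\pi\in[\delta^2,1/\delta]$.

For $t<1/\omega$ we have $\hat f_t=0$, and the recursions to which we apply (A.1) hold trivially. For $t\ge1/\omega$ we have $t\ge4$ and $0\le1-\gamma_tw\le1-2/t$.

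Taking expectations in (2.1) gives $b_t=b_{t-1}-\gamma_t\Pi_t(wb_{t-1})$. Both $b_t$ and $b_{t-1}$ have component $-(I-\Pi_t)f$ orthogonal to the current space. Hence
$$
\|\Pi_tb_t\|\le(1-2/t)\|\Pi_tb_{t-1}\|+(2/t)\delta^{-3}e_{\lfloor\omega t\rfloor}.
$$
Jensen's inequality and Pythagoras give
$$
\|b_t\|^2\le(1-2/t)\|b_{t-1}\|^2+(2/t)(1+\delta^{-6})e^2_{\lfloor\omega t\rfloor}.
$$
By (A.1), both bounds on $b$ follow. In particular, $\|b_t\|\le C$.

Next, $z_t=\Pi_t\{(1-\gamma_tw)z_{t-1}\}+\gamma_t\zeta_t$. Here $\zeta_t$ is $\varrho_tk_{\lfloor\omega t\rfloor}(X_t,\cdot)$ centred given the past, and $\varrho_t=W_t-T_t\hat f_{t-1}(X_t)$. We have
$$
E(\varrho_t^2\mid X_t=x)\le3\{4\delta^{-2}+b_{t-1}(x)^2+Ez_{t-1}(x)^2\}.\tag{A.2}
$$
The choice of $\omega$ ensures $3\omega t\gamma_t^2/\delta\le1/t$. Also $(1-2/t)^2+1/t\le1-2/t$ for $t\ge4$. Using $k_{\lfloor\omega t\rfloor}(x,x)\le\omega t$, we obtain
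$$
E\|z_t\|^2\le(1-2/t)E\|z_{t-1}\|^2+C\omega/t .
$$
Thus $E\|z\|^2\le C\omega$. The bound in the supremum norm follows from $\|\hat f_N\|_\infty^2\le N\|\hat f_N\|^2$.

Finally, let $v_t=\sup_{\|g\|\le1}E\langle g,z_t\rangle^2$. The reproducing property gives $Ez_t(x)^2\le\omega tv_t$ and $\|\Pi_tg\|_\infty^2\le\omega t\|g\|^2$. By (A.2),
$$
v_t\le(1-2/t)^2v_{t-1}+\frac{3\gamma_t^2}{\delta}\big\{4\delta^{-2}+\omega t\|b_{t-1}\|^2+\omega tv_{t-1}\big\}.
$$
Under (ii), $\omega t\|b_{t-1}\|^2\le C$, so $v_t\le(1-2/t)v_{t-1}+C/t^2$. Then (A.1) gives $v_N\le C/N$. ∎

### A.2 Widths of Solid Classes

Write $f_j=\langle f,\phi_j\rangle$, and define
$$\bar d_K=\inf_{|J|\le K}\ \sup_{f\in\mathcal F}\Big(\sum_{j\notin J}f_j^2\Big)^{1/2}.$$

**Lemma A.2.** *Let $\mathcal F$ be solid.*

- *(a) $d_K\le\bar d_K$ and $\bar d_{2K}\le\sqrt2\,d_K$.*
- *(b) If $0<\rho<\bar d_K$, then $\mathcal F$ spreads in $K$ directions at radius $\rho$, with constant $2B_0$.*

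*Proof.* (a) The first inequality is immediate. For the second, let $\Pi$ be an orthogonal projection of rank at most $K$. The set $J=\{j:\|\Pi\phi_j\|^2>1/2\}$ has at most $2K$ elements. For a finite expansion $f\in\mathcal F$, attach independent random signs to its coefficients. The resulting $\tilde f$ is in $\mathcal F$, and
$$
E\|\tilde f-\Pi\tilde f\|^2=\sum_jf_j^2(1-\|\Pi\phi_j\|^2)\ge\tfrac12\sum_{j\notin J}f_j^2 .
$$
General $f$ follow by truncation.

(b) Choose finite expansions $f^1,\dots,f^K\in\mathcal F$ of norm $\rho$ in succession. Require the coefficients of $f^t$ to vanish on $\{j:\sum_{s<t}(f^s_j)^2\ge\rho^2\}$. This set has fewer than $K$ elements, so solidity and $\rho<\bar d_K$ make the choice possible. By construction, $\sum_t(f^t_j)^2\le2\rho^2$ for every $j$.

Let $U=\rho^{-1}\sum_j\varepsilon_jf^t_j\phi_j$, with $t$ uniform and independent random signs $\varepsilon_j$. Then $E\langle U,g\rangle^2\le2\|g\|^2/K$ and $E\|U\|_6^6\le15B_0^6$. Now condition on the symmetric event $\|U\|_6\le2B_0$, which has probability at least $1/2$. ∎

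### A.3 A Lower Bound for Plug-In Rules

The next lemma combines fine random signs, as in Robins and Ritov (1997), with a change of measure of the kind used by Brown and Low (1996). Its distinguishing step is that linearity lets us sum the variances over the cells of a partition.

Take $Y\in\{-1,1\}$, so that $(q,\pi,m)$ determines the law. Fix $P_0=(q_0,\pi_0,m_0)$ with $1/4\le\pi_0\le3/4$ and $|m_0|\le1/2$. Put $dQ_0=q_0\,d\mu$, and fix $0<\eta\le1/2$.

Let $(\pi,m,h)$ be a random triple, with finitely many values, of functions of $(x,\xi)\in\mathcal X\times\{-1,1\}$. Assume $|h|\le1$. Write $\mathbb E$ for expectation under this prior, and use primes for an independent copy evaluated at $(x,\xi')$. Let $I[\cdot]$ integrate over $x\sim Q_0$ and independent uniform signs $\xi,\xi'$. Define
$$
\kappa=1+\frac{(\pi-\pi_0)(\pi'-\pi_0)}{\pi_0(1-\pi_0)}+\frac{\pi\pi'(m-m_0)(m'-m_0)}{\pi_0(1-m_0^2)},\qquad\Gamma=\mathbb E\big\{I[\kappa]^{n-1}I[hh'\kappa]\big\}.
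$$

**Lemma A.3.** *Suppose $R(\hat\nu,P_0)\le\epsilon$. Suppose also that $B(\hat\nu,P)\le\beta$ for every law with*
$$
q\propto q_0\{1+\eta\lambda(x)\},\qquad\text{PS }\ \pi(x,\xi(x)),\qquad\text{OR }\ m(x,\xi(x)),
$$
*where $\lambda,\xi$ are measurable sign functions and $(\pi,m)$ is a value of the prior. Then*
$$
\eta\,|\mathbb EI[hm]|\le\beta+\epsilon\eta\sqrt{n\Gamma}.
$$

*Proof.* By uniform approximation, we may assume that all values of $h$ are simple functions. Partition $\mathcal X$ into finitely many cells $S_l$ on which they are constant in $x$. Put $s_l=Q_0(S_l)$. We will let $\max_ls_l\to0$ with $n$ fixed.

Give each cell independent uniform signs $\lambda_l,\xi_l$, and include them in $\mathbb E$. Let $P$ be the resulting law, and $\Lambda=dP^n/dP_0^n$ its observed-data likelihood ratio. Put $Z=1+\eta\sum_l\lambda_ls_l$, and let $h_l$ be the value of $h$ on $S_l$.

Set $D_l=\hat\nu(S_l)-\nu_{P_0}(S_l)$. Averaging the risk bound over the targets $\lambda$ gives $\sum_lE_0D_l^2\le\epsilon^2$. Now use the target $\lambda h$ under $P$. Since $\mathbb E\nu_{P_0}(\lambda h)=0$, the Cauchy–Schwarz inequality gives
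$$
|\mathbb E\nu_P(\lambda h)|\le\beta+\Big|\sum_lE_0\{D_l\,\mathbb E(\lambda_lh_l\Lambda)\}\Big|
\le\beta+\epsilon\Big\{\sum_l\mathbb E\big(\lambda_l\lambda_l'h_lh_l'\,E_0\Lambda\Lambda'\big)\Big\}^{1/2}.\tag{A.3}
$$
We have $\nu_P(\lambda h)=Z^{-1}\int(\lambda+\eta)hm\,dQ_0$. Hence the left side tends to $\eta|\mathbb EI[hm]|$.

For the right side, condition on the two triples. Summing over the three possible values of $(T,TY)$ gives
$$
E_0\Lambda\Lambda'=\Big(\frac A{ZZ'}\Big)^n,\qquad A=\sum_l(1+\eta\lambda_l)(1+\eta\lambda_l')\kappa_l,\qquad\kappa_l=\int_{S_l}\kappa\,dQ_0 .
$$
Expand this expression to first order in the contribution of cell $l$ to $(A,Z,Z')$. The remainder is $O(s_l^2)$, because $A$ is bounded and $Z,Z'\ge1/2$.

After multiplication by $\lambda_l\lambda_l'h_lh_l'$ and averaging, only the term $\eta^2\lambda_l\lambda_l'\kappa_l$ survives. Its coefficient is $nA^{n-1}(ZZ')^{-n}$, evaluated without cell $l$. This coefficient is independent of the signs in cell $l$. Its mean tends to $nI[\kappa]^{n-1}$ uniformly in $l$, since $(A,Z,Z')$ has mean $(I[\kappa],1,1)$ and variance $O(\max_ls_l)$.

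Summing over $l$, the quantity in braces in (A.3) tends to $n\eta^2\Gamma$. ∎

## Appendix B. Proof of Theorem 2.1

Fix a fold, and put $D_m=\hat m-m$ and $D_a=\hat a-1/\pi$. These are independent of each other and of the fold. Direct expansion gives
$$
\Delta:=\tilde Y-Y^*=D_m(1-T/\pi)+TD_a(Y-m)-TD_aD_m .
$$
Given the fits and $X$, the mean of $\Delta$ is $-\pi D_aD_m$.

Let $D_1=b_1+z_1$ be the error of a nuisance fit satisfying the hypothesis, and let $D_2=b_2+z_2$ be the other error. By independence and Lemma A.1,
$$
E\|D_1D_2\|^2\le2\|b_1\|^2E\|D_2\|_\infty^2+2\sup_xEz_1(x)^2\,E\|D_2\|^2 .
$$
It follows that
$$
E\Delta^2\le C\big(E\|D_1\|^2+E\|D_2\|^2+n\|b_1\|^2\big).\tag{B.1}
$$
Let $\bar\Delta_h$ be the average of $h(X)\Delta$ over the fold. Given the fits, its mean is $-\langle hq\pi D_2,D_1\rangle$. Conditioning on $D_2$ and applying Lemma A.1(ii) gives
$$
E\bar\Delta_h^2\le C\big\{n^{-1}E\Delta^2+(\|b_1\|^2+n^{-1})E\|D_2\|^2\big\},\qquad|E\bar\Delta_h|\le C\|b_1\|\|b_2\|.\tag{B.2}
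$$
The constants in (B.1) and (B.2) are free of $\omega$.

For fixed $\omega$, we have $\|b_1\|^2\le C/n$ and $E\|D_1\|^2+E\|D_2\|^2\le C$. Thus $E\bar\Delta_h^2\le C/n$. Since $hY^*$ is bounded and has mean $\nu_P(h)$, summing over the folds proves the theorem. ∎

## Appendix C. Proof of Theorem 3.2

**Step 1: Localization.** Take binary outcomes. In the OR case, index the laws by $\theta=(q,\pi,f)$, with $m=\sigma(f)$. In the PS case, use $\theta=(q,m,f)$, with $\pi=\sigma(f)$.

Let $\Theta$ be defined by $f\in\mathcal F$, $1/2\le q\le2$, and $|\pi-1/2|\le1/4$ or $|m|\le1/2$, respectively. Let $\theta^\circ$ be $(1,1/2,0)$ or $(1,0,0)$, respectively.

Suppose a conclusion of the theorem fails. We claim that, for some $\theta_*\in\Theta$, $t\in(0,1]$ and $C_0<\infty$,
$$
\sqrt nR(\hat\nu_n,P_\theta)\le C_0\quad\text{for all large }n\text{ and all }\theta\in(1-t)\theta_*+t\Theta.\tag{C.1}
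$$
For the uniform statements, take $t=1$. For the pointwise statement, we apply Baire's theorem twice.

First fix $\theta$. The sets
$$\Big\{h:\sup_{n\ge N}nE\{\hat\nu_n(h)-\nu_P(h)\}^2\le N\Big\},\qquad N\ge1,$$
cover the Banach space of bounded measurable functions. They are convex and symmetric, and they are closed by Fatou's lemma. One of them therefore contains a ball about zero. Hence $\limsup_n\sqrt nR(\hat\nu_n,P_\theta)<\infty$.

Second, $\Theta$ is complete in the $L_\infty$ metric, and $R$ is lower semicontinuous in $\theta$, again by Fatou's lemma. So one of the closed sets $\{\theta:\sup_{n\ge N}\sqrt nR\le N\}$ contains a relative ball. Since $\Theta$ is convex and bounded, (C.1) follows.

**Step 2: The priors.** Let $P_0$ correspond to $(1-t)\theta_*+t\theta^\circ$, with last coordinate $f_0$. Put $\eta=t/16$. Take $U$ from Definition 3.2, and let $s=\operatorname{sgn}U$ and $r=u/\sqrt n\le t\rho_K$. Define
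$$
\begin{aligned}
\text{OR case:}&\quad m=\sigma(f_0+rU),&&\pi=\pi_0(1+\eta\xi),&&h=s(\eta-\xi)/2;\\
\text{PS case:}&\quad\pi=\sigma(f_0+rU),&&m=m_0+\eta\xi,&&h=s\xi/(4\pi).
\end{aligned}
$$
All laws required by Lemma A.3 lie in the set in (C.1). In particular, their densities satisfy $|q-q_0|\le8\eta=t/2$.

In the two cases, $\mathbb EI[hm]$ equals
$$
\frac\eta2\,\mathbb E\!\int s\,\sigma(f_0+rU)\,dQ_0\qquad\text{and}\qquad\frac\eta4\,\mathbb E\!\int\frac{s}{\sigma(f_0+rU)}\,dQ_0 .
$$
Hölder's inequality gives $\|U\|_1\ge B_1^{-3/2}$. The symmetry of $U$ and the lower bound on $|\sigma'|$ then give $|\mathbb EI[hm]|\ge cr$.

In the OR case, the $\xi$-averages of $\eta-\xi$, $(\eta-\xi)(\pi-\pi_0)$ and $(\eta-\xi)\pi$ are $\eta$, $-\eta\pi_0$ and $0$. In the PS case, only the last term of $\kappa$ survives multiplication by $hh'$. Thus, in both cases,
$$
I[\kappa]=1+\langle G,G'\rangle,\qquad I[hh'\kappa]=\int w_1ss'\,d\mu,
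$$
where
$$
\begin{aligned}
\text{OR case:}&\quad G=\Big(\frac{q_0\pi_0}{1-m_0^2}\Big)^{1/2}(m-m_0),&&w_1=\frac{\eta^2q_0}{4(1-\pi_0)};\\
\text{PS case:}&\quad G=\Big(\frac{q_0}{\pi_0(1-\pi_0)}\Big)^{1/2}(\pi-\pi_0),&&w_1=\frac{\eta^2q_0}{16\pi_0(1-m_0^2)}.
\end{aligned}
$$

**Step 3: Bounding $\Gamma$.** Taylor's formula gives $G=rwU+H$, where $H=r^2w_2U^2+H_3$. Here $w,w_2$ are bounded nonrandom functions and $|H_3|\le Cr^3|U|^3$. Hence $\|G\|\le Cr$, $\|H\|\le Cr^2$ and $\|H_3\|\le Cr^3$.

Fix $x$. Symmetry gives $\mathbb Es(x)=0$ and $\mathbb E\{s(x)U^2\}=0$. The covariance bound in Definition 3.2 gives $\|\mathbb E\{s(x)wU\}\|^2\le C/K$. Therefore
$$
\mathbb E\{s(x)s'(x)\langle G,G'\rangle\}=\|\mathbb E\{s(x)G\}\|^2\le C(r^2/K+r^6).
$$
Apply the same covariance bound to the decomposition
$$\langle G,G'\rangle=r\langle U,wG'\rangle+r\langle wH,U'\rangle+\langle H,H'\rangle .$$
This gives $\mathbb E\langle G,G'\rangle^2\le C(r^4/K+r^8)$.

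Now use $|(1+y)^{n-1}-1-(n-1)y|\le n^2y^2e^{n|y|}$ with $y=\langle G,G'\rangle$, noting that $n|y|\le Cu^2$. We obtain
$$
n\Gamma\le Cn^2\Big(\frac{r^2}K+r^6\Big)+Cn^3e^{Cu^2}\Big(\frac{r^4}K+r^8\Big)\le C'u^2e^{C'u^2}\Big(\frac nK+\frac1n\Big).
$$

**Step 4: Conclusion.** Let $\beta_n$ be the largest bias over the set in (C.1). Lemma A.3 gives
$$
\sqrt n\,\beta_n\ge u\Big\{c-CC_0e^{Cu^2}\Big(\frac nK+\frac1n\Big)^{1/2}\Big\}\qquad\text{whenever }u/\sqrt n\le t\rho_K.\tag{C.2}
$$
Take $n=\lfloor K/M\rfloor$ for a large constant $M$, and let $K\to\infty$ along the given sequence.

For (a), first fix $u>2C_0/c$. Then choose $M$ so that the braces eventually exceed $c/2$. The restriction on $u$ eventually holds because $\sqrt K\rho_K\to\infty$. Thus $\sqrt n\beta_n>C_0$, contradicting (C.1).

For (b), choose $M$ so that the braces eventually exceed $c/2$ for all $u\le1$. Then fix $u\in(0,1]$ small enough that $u/\sqrt n\le t\rho_K$ for all large $K$. We get $\sqrt n\beta_n\ge cu/2$ along a subsequence, so the bias is not $o(n^{-1/2})$. ∎

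## Appendix D. Proofs of Theorems 3.1 and 4.1

**Construction of the sieves.** For a solid class $\mathcal F$, Lemma A.2(a) provides sets $J_l$ of size at most $2^{l+1}$. Their coordinate spans approximate $\mathcal F$ within $2d_{2^l}+2^{-l}$.

For each $j$, take the largest $l\ge0$ with $2^{l+3}B_0^2\le j$. Let $V_j$ be spanned by the $\phi_i$ with
$$i\in J_0\cup\dots\cup J_l\cup\{1,\dots,2^l\}.$$
Put $V_j=\{0\}$ if there is no such $l$. This is a sieve, and its union is dense in $L_2(\mu)$. Its uniform approximation error on $\mathcal F$ is $O(j^{-1/2})$ or $o(j^{-1/2})$ whenever $d_j(\mathcal F)$ is.

**Proof of Theorem 3.1.** Theorem 2.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) ⇒ (iv) is immediate.

If (i) fails for one class, Lemma A.2(b) gives a spread at radius $d_K/2$, with $\sqrt Kd_K\to\infty$ along a subsequence. Apply Theorem 3.2(a), with $\sigma(f)=f$ for $\mathcal M$ or $\sigma(f)=1/(2+f)$ for $\mathcal A$. This excludes (iii), and it excludes (iv) in the closed convex case. The argument treats each model separately, which proves the last assertion. ∎

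**Proof of Theorem 4.1.** Necessity follows in the same way from Theorem 3.2(b).

For sufficiency, use the notation of Appendix B. For each fixed $\omega$, Lemma A.1(i) and Cesàro averaging give $n\|b_1\|^2\to0$ uniformly on $\mathcal P_{\rm DR}$. By a diagonal argument, this remains true along some $\omega_n\to0$ with $n\omega_n\to\infty$. Then (B.1) and (B.2) give the uniform risk and bias bounds.

Now fix $P$. Density of the sieves and Lemma A.1(i) give $E\|D_1\|^2+E\|D_2\|^2\to0$. By (B.1), $E\Delta^2\to0$. By (B.2), $E\bar\Delta_h^2=o(1/n)$. These are the two remaining claims. ∎

## Appendix E. Proof of Theorem 3.3

Let $\hat\nu^+(S)=\int1_S(x)(1+y)/2\,d\hat P$, which is nonnegative. Suppose the supremum in the theorem is $\epsilon<\infty$. Take binary outcomes and $P_0=(1,1/2,0)$. Then $E_0\hat\nu^+(\mathcal X)$ lies within $\epsilon$ of $1/2$.

Partition $\mathcal X$ into $M$ cells of equal measure, with independent random signs $\lambda$. All likelihood ratios below are at most $2^n$. So the event that two observations share a cell contributes $o(1)$ as $M\to\infty$.

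Off that event, a cell is empty, or holds one missing outcome, one outcome $+1$, or one outcome $-1$. Let $A_*,A_\circ,A_+,A_-$ be the $P_0$-expected masses that $\hat\nu^+$ gives to these four types of cell.

First take $\pi\equiv1/2$, $m=\lambda$ and $h=(1-\lambda)/2$. The true value is zero. An observed outcome $y$ contributes the likelihood factor $1+y\lambda$. Averaging over the signs gives
$$
\tfrac12(A_*+A_\circ)+A_-\le\epsilon+o(1).
$$
Next take $m\equiv0$, $\pi=1/2+\lambda/4$ and $h=\lambda$. The true value averages to zero, and each observation contributes the factor $1+(2T-1)\lambda/2$. Hence
$$
\tfrac12(A_++A_--A_\circ)\le\epsilon+o(1).
$$
All four masses are nonnegative. Their sum is
$$(A_*+A_\circ)+(A_++A_--A_\circ)+A_\circ\le6\epsilon+o(1).$$
Therefore $1/2-\epsilon\le6\epsilon$, which is the claim. ∎

## Appendix F. Proofs of the Results in Section 5

### F.1 A Product Lower Bound

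Apply Lemma A.3 with $P_0=(1,1/2,0)$ and $\eta=1/2$. Let $m=f$ and $\pi=(1+g)/2$, where $f,g$ are independent symmetric random functions bounded by $1/2$. One of them may be $\xi/2$, in which case the other does not involve $\xi$. In this appendix, $\mathbb E$ also averages over $\xi$. Then
$$
\kappa=1+gg'+\tfrac12(1+g)(1+g')ff',\qquad|\kappa|\le2 .
$$
Choose $h=\frac12\operatorname{sgn}(f)\{\mathbb E|g|-\operatorname{sgn}(g)\}$. At every $x$,
$$
\mathbb Eh=\mathbb E(hg)=\mathbb E\{h(1+g)f\}=0,\qquad\mathbb E(hf)=\tfrac12\mathbb E|f|\,\mathbb E|g|.
$$
Hence $\mathbb EI[hh'\kappa]=0$, and $\Gamma\le2\,\mathbb E|I[\kappa]^{n-1}-1|$. The largest risk $\epsilon$ over the laws involved therefore satisfies
$$
\epsilon\ge\frac{\frac14\int\mathbb E|f|\,\mathbb E|g|\,d\mu}{1+\big(2n\,\mathbb E|I[\kappa]^{n-1}-1|\big)^{1/2}}.\tag{F.1}
$$

### F.2 Proof of Theorem 5.1

**Lower bound.** Assign half of the coordinates to $f$ and half to $g$. For a nuisance function with infinite $k$, use $\xi/2$.

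For finite $k$, form $k$ disjoint blocks of $\lfloor p/(2k)\rfloor$ coordinates in the relevant half. Choose one coordinate uniformly from each block, giving a set $S$. Use the function $\pm\sigma(\tau\sum_{j\in S}x_j)$, with a uniform sign and
$$
\tau^2=\frac{\vartheta}{1+\vartheta}\cdot\frac{\log p}n .
$$
Since $\tau\sqrt k\le1$, the Paley–Zygmund inequality shows that its $L_1$ norm is at least $c\tau\sqrt k$. The two halves are independent under $\mu$, so the numerator of (F.1) is at least $c\,r(k_\pi)r(k_m)$.

The link is odd and $1/2$-Lipschitz. Given the coordinates in $S\cap S'$, the conditional mean of either function is therefore at most $\frac\tau2|\sum_{j\in S\cap S'}x_j|$ in absolute value. The two functions are conditionally independent, so their inner product is at most $\tau^2|S\cap S'|$ in absolute value.

Let $J_m$ and $J_\pi$ be the two overlap sizes, set to zero for infinite $k$. We have
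$$
I[\kappa]-1=I[gg']+\tfrac12(1+I[gg'])\,I[ff'],
$$
so $|I[\kappa]-1|\le\tau^2(J_m+J_\pi)$. Each overlap is binomial with mean at most $4k^2/p$. Consequently,
$$
\mathbb Ee^{n\tau^2J}\le\exp\{4k^2p^{-1/(1+\vartheta)}\}\le e^{4/n}.
$$
Thus $\mathbb E|I[\kappa]^{n-1}-1|\le e^{8/n}-1$, and the denominator of (F.1) is bounded.

The term $n^{-1/2}$ follows from the two-point test with $\pi\equiv1/2$, $m=\pm\sigma(n^{-1/2}x_1)$ and $h=x_1$.

**Upper bound.** For finite $k$, use least squares over the members of $\mathcal S(k)$ whose coefficients lie in $n^{-2}\mathbb Z$. Fit $m$ to the complete cases, and fit $2\pi-1$ to the responses $2T-1$. This finite class has log cardinality $O(k\log p)$ and approximates $\mathcal S(k)$ uniformly within $1/n$.

With bounded responses and $N$ observations, least squares over a bounded finite class $\mathcal G$ has expected squared error at most a constant times the squared approximation error plus $(1+\log|\mathcal G|)/N$ (Györfi et al., 2002, Theorem 7.1). Our fits therefore have expected squared error at most $Cr(k)^2$. For infinite $k$, use the zero function.

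Insert these fits in (2.2), with $\hat a=1/\hat\pi$. The pseudo-outcomes are bounded, and their conditional bias for any $|h|\le1$ is at most $C\|D_a\|\|D_m\|$. Independence of the folds gives
$$R^2\le C\{n^{-1}+r(k_\pi)^2r(k_m)^2\}.\qquad∎$$

### F.3 Proof of Theorem 5.2

(a) The class is solid, closed and convex, and $\bar d_K=\frac13(K+1)^{-\alpha/D}$. Apply Lemma A.2(a) and Theorem 3.1.

(b) Divide the first $nk^2$ basis functions into $k$ blocks of size $nk$. Choose one uniformly from each block, giving a set $S$. Take
$$f=n^{-1/2}\sum_{j\in S}\varepsilon_j\phi_j,\qquad g=\xi/2,$$
with independent random signs $\varepsilon_j$. Then $f\in\mathcal B_\alpha$ for $k=\lfloor c\,n^{(D-2\alpha)/(2D+4\alpha)}\rfloor$ with $c$ small.

The Khintchine inequality and boundedness of the basis give $\mathbb E\|f\|_1\ge c\sqrt{k/n}$. Also $|I[\kappa]-1|\le|S\cap S'|/n$, and $|S\cap S'|$ is binomial with mean $1/n$. The denominator of (F.1) is thus bounded. Hence $\epsilon\ge c\sqrt{k/n}$, as claimed.

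(c) Choose weights $w_i\in[-1/\delta,1/\delta]$, as functions of all the pairs $(X_i,T_i)$, to minimize
$$\sup_jj^{-\alpha/D}\,|\mathbb P_n\{(h-Tw)\phi_j\}|.$$
Then
$$
\mathbb P_n(TwY)-\nu_P(h)=\mathbb P_n\{Tw(Y-m)\}-\mathbb P_n\{(h-Tw)m\}+\{\mathbb P_n(hm)-\nu_P(h)\}.
$$
The first and last terms have second moments $O(1/n)$. The middle term is bounded by the minimized objective, and hence by its value at $w=h/\pi$. By Hoeffding's inequality, that value exceeds $y/\sqrt n$ with probability at most $2\sum_j\exp(-cy^2j^{2\alpha/D})$. Its second moment is therefore $O(1/n)$ as well. ∎
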